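# Ghosts in the kinetic energy landscape of random recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed points of a recurrent neural network are commonly sought by minimizing its kinetic energy, the mean squared speed. The minimization can stop at a ghost, a local minimum where the speed is not zero. We ask how fast a ghost can be, for the network with independent Gaussian couplings, gain $g$ and tanh activation, in the limit of large size $N$. For $g\le1$ we prove that no ghost has an energy per neuron bounded away from zero. For $g=1+\sigma$, with $\sigma\to0^+$ after $N\to\infty$, we prove that the fastest ghost has energy $(\gamma_*+o(1))\sigma^6$, where $\gamma_*\approx0.01512$ is an explicit algebraic number. This is of the order of the square of the mean-field kinetic energy of the chaotic flow. In the same limit we obtain the exponential growth rate of the number of ghosts above each energy $\gamma\sigma^6$, $0<\gamma<\gamma_*$. All statements concern typical networks.

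## I. Introduction

A large random recurrent neural network (RNN) becomes chaotic when its gain $g$ exceeds one [1]. Fixed points proliferate at the same threshold [2]. At $g=1+\sigma$, their mean number grows with the network size at the exponential rate $\frac{16}{81}\sigma^3$, to leading order in $\sigma$. This rate was computed in Ref. [3] and proved in Ref. [4].

In practice, fixed points are located by minimizing the squared speed. Sussillo and Barak, who introduced this method, observed that it also returns local minima of nonzero speed, known as slow points or ghosts [5]. Qiu and Huang treated the squared speed of a random RNN as an energy function and suggested counting its stationary points [6]. Replica calculations indicate that its Boltzmann measure is replica symmetric [7]. Zhang and Huang compared the gradient dynamics of this energy with the chaotic flow [8]. Using dynamical mean-field theory, they found that the flow has kinetic energy $\Gamma_0\simeq\sigma^3/3$.

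These works describe the bottom of the landscape and the height at which the chaotic flow moves. We ask what lies in between. Can a descent be trapped at a positive energy per neuron, and can a trap be as fast as the flow itself? Stationary points have been counted for least-squares problems on the sphere [9,10] and for generalized linear models [11], through mean counts or replica calculations. We know of no corresponding result for the RNN.

We show that for $g\le1$ there are no such traps. Just above the transition there are exponentially many, but their energy is of order at most $\sigma^6$. We determine the maximal energy and the number of ghosts, including the leading constants.

The upper bounds come from a Kac–Rice count and an identity obeyed by every critical point. The lower bound combines a second moment, as in Subag's count for spin glasses [12], with a concentration argument in the manner of Frieze [13]. Local stability is certified by Gaussian comparison, an idea used for Thouless–Anderson–Palmer free energies in Ref. [14].

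## II. Model setting and Kac–Rice bound

The network and its kinetic energy per neuron are

$$\dot x=-x+J\phi(x),\qquad \Gamma(x)=\|{-x}+J\phi(x)\|^2,\tag{1}$$

where $\phi=\tanh$ and the $J_{ij}$ are independent centered Gaussians of variance $g^2/N$. We write $\langle a\rangle=N^{-1}\sum_ia_i$, $\langle a,b\rangle=\langle ab\rangle$ and $\|a\|^2=\langle a^2\rangle$. Products of vectors are taken site by site, and a vector also denotes the corresponding diagonal matrix.

The limit $N\to\infty$ is taken first, along subsequences when needed, and errors that vanish in it are not displayed. "With high probability" refers to this limit. Apart from $o(N)$, the symbols $o,O,\asymp,\simeq$ refer to $\sigma\to0^+$. The letters $c,C$ denote positive constants.

### A. Critical points

For $x,y\in\mathbb R^N$ put

$$m=\phi(x),\quad D=\phi'(x),\quad v=Dy,\quad B=\phi''(x)y=-2mDy,\quad \Delta=\|x\|^2,\quad q=\|m\|^2 .$$

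A state $x$ is critical for $\Gamma$ exactly when, for some (unique) $y$,

$$\Phi(x,y):=(Jm-x-v,\ J^{\mathsf T}v-y)=0.\tag{2}$$

Then $v$ is the velocity and $\Gamma=\|v\|^2$. The Hessian of $N\Gamma/2$ is

$$H=A^{\mathsf T}A+B,\qquad A=JD-1 .$$

Changing variables from $y$ to $v$ and multiplying the second block of $\Phi'$ by $D$ shows that $|\det\Phi'|=|\det H|$.

Evaluating $\langle v,Jm\rangle$ from each half of Eq. (2) gives the identity

$$\Gamma=\langle y,k\rangle,\qquad k:=m-Dx=:m\psi .\tag{3}$$

Since $k=\sum_{j\ge1}\big(\frac1{2j-1}-\frac1{2j+1}\big)m^{2j+1}$, we have $\frac23m^2\le\psi\le m^2=1-D$.

For $g\le1.1$, the operator norm of $J$ is at most $3$ with high probability. Then $\|y\|\le3\|v\|$, $\Gamma\le9q$ and $\|x\|\le6$. Critical points with $\Gamma$ bounded below therefore lie in a compact set on which $q$ is bounded below.

### B. Counting

Zeros of $\Phi$ with $v\ne0$ are almost surely nondegenerate. This follows from the parametric Sard theorem, because the variation $vw^{\mathsf T}$ of $J$ changes the gradient $A^{\mathsf T}v$ by $N\Gamma Dw$, which is arbitrary. By Fatou's lemma, the mean of $\sum|\det H|^{-1}$ over the zeros in an open set is at most the integral over that set of the density of $\Phi$ at zero.

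Condition first on $Jm$. Up to polynomial factors, this density is a delta function imposing Eq. (3), multiplied by

$$\mathcal W=(2\pi g^2)^{-N}(q\Gamma)^{-N/2}\exp\Big\{-\frac N{g^2}\Big[\frac{\Delta}{2q}+\frac12\|\Pi Y\|^2+\mathcal E\Big]\Big\}.\tag{4}$$

Here $Y=y/\sqrt\Gamma$, $\Pi$ is the projection orthogonal to $m$, and

$$\mathcal E=\frac{\langle y,m\rangle-\Gamma/2}{q}=\frac{\langle y,m(1-\psi/2)\rangle}{q}.$$

The delta function is removed at polynomial cost by integrating over the length of $y$. Indeed, on the set (3), the derivative of $\|v\|^2-\langle y,k\rangle$ under dilations of $y$ equals $\Gamma$.

*Integral over $x$.* Define

$$r=g^2q/\Delta,\qquad h(r)=\tfrac12(\log r+1/r-1).$$

The integral contributes the exponent $-h(r)-K$, where $K\ge0$ is the large-deviation rate of the empirical law of the uniform unit vector $X=x/\sqrt\Delta$. This rate is the relative entropy with respect to the standard Gaussian, plus half the second moment lost in the weak limit [15].

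If $|f(z)|\le C(1+|z|^2)\min\{1,\delta(1+|z|^{10})\}$, then $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le C\lambda^2\delta^2$ for small $|\lambda|$, with Gaussian expectations. The entropy inequality gives

$$|\langle f(X)\rangle-\mathbb Ef|\le C(\delta\sqrt K+K),\qquad \langle|X|^2\mathbf 1_{|X|>M}\rangle\le C(K+e^{-cM^2}).\tag{5}$$

The same statements hold for a pair of independent unit vectors.

*Integral over $y$.* Define

$$s=g^2\langle D^2\rangle-1,\qquad \ell(t)=\langle\log(1+tD^2)\rangle-\frac t{g^2},\qquad \ell_*=\max_{t\ge0}\ell(t).$$

The quantity $\ell_*$ also governs the count of fixed points [3,4]. Jensen's inequality gives $\ell_*\le2h(1+s_+)$.

Let $\mathcal V$ be spanned by $m$, $k$ and the vectors $mD/(1+tD^2)$, with $t$ on a grid of $\lceil\log N\rceil$ points in $[0,1]$. Fix the projection of $Y$ on $\mathcal V$, and let $\nu\le3$ be the norm of its part orthogonal to $m$. Because $\|DY\|=1$, we may multiply $\mathcal W$ by $\exp\{-Nt(\|DY\|^2-1)/2g^2\}$ for any $t\ge0$. We then use the following fact.

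**(G)** For a convex quadratic function $\mathcal I$ and a convex set $\mathcal C$, the integral $\int_{\mathcal C}e^{-\mathcal I}$ is at most $e^{-\min_{\mathcal C}\mathcal I}$ times the Gaussian integral of the quadratic part of $\mathcal I$.

Optimize over $t$, sum over the $e^{o(N)}$ cells of the fixed quantities, and apply Markov's inequality. With high probability, the number of local minima with $\Gamma$ above a given positive level is at most $e^{N\sup\Sigma+o(N)}$, where

$$\Sigma=L-\tfrac12\ell_*-h(r)-K-\frac1{g^2}\Big(\frac{\nu^2}2+\mathcal E\Big),\qquad L=\frac1N\log\det H .\tag{6}$$

Cells with $\Sigma<0$ contain no minima.

Appendix A proves the following bounds on $L$. With high probability they hold for all $(x,y)$ in a bounded set simultaneously.

**Lemma 1.** *Suppose that $H\succeq0$.*

*(a) If $t\in[0,1]$ and $1/G:=1-g^2\langle D^2/(1+tD^2)\rangle>0$, then*
$$L\le\ell(t)+\frac t{g^2G}+G\beta_t,\qquad \beta_t:=\Big\langle\frac B{1+tD^2}\Big\rangle .$$

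*(b) Let $g=1+\sigma$ and $\beta=\langle B\rangle$. Assume that $s\asymp\sigma$, $\|1-D^2\|=O(\sigma)$, $\beta=O(\sigma^5)$, and*
$$\langle|B|\mathbf 1_{|B|>\sigma^{13/4}}\rangle=o(\sigma^5),\qquad V:=\langle B^2\mathbf 1_{|B|\le\sigma^{13/4}}\rangle\asymp\sigma^7 .$$
*Put $G_c=(2s/V)^{1/3}$ and $\beta_c=3s/G_c^2$. Then*
$$\beta\ge\beta_c-o(\sigma^5),\qquad L\le\ell_*+3s/G_c+G_c(\beta-\beta_c)+o(\sigma^3).$$
*If also $|B|\le\sigma^{13/4}$ and $H$ is positive definite uniformly in $N$, then $L\ge\ell_*+3s/G_c-o(\sigma^3)$.*

## III. Ghost analysis

### A. Energy and number of ghosts

Let $\mathcal N(\gamma)$ be the number of local minima of $\Gamma$ in $\mathbb R^N$ at which $\Gamma\ge\gamma$.

**Theorem 1.** *For $0<g\le1$ and every $\gamma>0$, $\mathcal N(\gamma)=0$ with high probability.*

To describe the other side of the transition, define

$$P(u)=\frac23+3u-\frac{3u}{32}(6+u)^2=\frac23-\frac38u-\frac98u^2-\frac3{32}u^3 .\tag{7}$$

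Its unique positive root is $u_*=0.6089\ldots$ Put

$$\gamma_*=\frac{5^5}{6^6}\,u_*^3\approx0.01512,\qquad S(\gamma)=\sup_{0<a<1}2a^2(1-a)\,P\Big(\Big[\frac{\gamma}{a^5(1-a)}\Big]^{1/3}\Big).$$

Then $S(\gamma)>0$ for $0<\gamma<\gamma_*$, and $S(\gamma)<0$ for $\gamma>\gamma_*$.

**Theorem 2.** *Fix $\gamma,\epsilon>0$. For every sufficiently small fixed $\sigma=g-1>0$, the following holds with high probability. If $\gamma>\gamma_*$, then $\mathcal N(\gamma\sigma^6)=0$. If $\gamma<\gamma_*$, then*
$$\Big|\frac{\log\mathcal N(\gamma\sigma^6)}{N\sigma^3}-S(\gamma)\Big|\le\epsilon .$$

The fastest ghost therefore has energy $\simeq\gamma_*\sigma^6$. In terms of the mean-field value of Ref. [8], this is $9\gamma_*\Gamma_0^2\approx0.136\,\Gamma_0^2$. As $\gamma\to0$, $S(\gamma)$ tends to $16/81$, the known rate for the mean number of fixed points.

### B. Absence of ghosts for $g\le1$

For a vector $\theta$, write $\bar\theta=\langle m^2\theta\rangle/q$. Suppose that $\theta>0$ and $m\theta\in\mathcal V$. The vector $\xi=m(\psi/\bar\psi-\theta/\bar\theta)$ lies in $\mathcal V$ and is orthogonal to $m$. By Eq. (3),

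$$\Big|\frac\Gamma{\bar\psi}-\frac{\langle y,m\theta\rangle}{\bar\theta}\Big|=|\langle y,\xi\rangle|\le\sqrt\Gamma\,\nu\,\|\xi\| .\tag{8}$$

Here $\|\xi\|^2=qQ/(\bar\psi\bar\theta)$, with

$$Q=\frac{\bar\theta}{\bar\psi}\,\overline{\psi^2}+\frac{\bar\psi}{\bar\theta}\,\overline{\theta^2}-2\,\overline{\psi\theta}.$$

Squaring Eq. (8) and using $(a+b)^2\ge4ab$ gives $-\langle y,m\theta\rangle\le qQ\nu^2/4$.

For $\theta=1-\psi/2$ we have $Q=2(\overline{\psi^2}-\bar\psi^2)/[\bar\psi(2-\bar\psi)]$. Since $\overline{\psi^2}\le\bar\psi$,

$$-\mathcal E\le\frac{1-\bar\psi}{2(2-\bar\psi)}\,\nu^2\le\frac{\nu^2}4 .\tag{9}$$

For $\theta=D/(1+tD^2)\le1-\psi$ we obtain

$$\beta_t\le\frac{q\nu^2}2\Big(\bar\theta\,\frac{\overline{\psi^2}}{\bar\psi}+\bar\psi\Big)\le\frac{q\nu^2}2(\bar\theta+\bar\psi)\le\frac{q\nu^2}2 .\tag{10}$$

Apply Lemma 1(a) with $t=0$, so that $1/G=1-g^2+g^2q(1+\bar D)$. For $g\le1$, using $\bar D\le1-\bar\psi$,

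$$g^2L\le\frac{\bar D+\bar\psi}{2(1+\bar D)}\,\nu^2\le\frac{\nu^2}{2(2-\bar\psi)} .$$

This bound and the first bound in Eq. (9) add up to exactly $\nu^2/2$. Hence $\Sigma\le-h(r)$.

The function $z\mapsto\tanh^2\sqrt z$ is concave, so $q\le\tanh^2\sqrt\Delta$ and $r\le g^2/(1+2q/3)$. Thus $h(r)\ge cq^2$. Since $q\ge\gamma/9$, Theorem 1 follows. ∎

For $g=1+\sigma$ and $q\ge C_1\sigma$, with $C_1$ large, the same calculation gives

$$\Sigma\le C\sigma\nu^2/q-cq^2 .\tag{11}$$

### C. Upper bound at $g\to1^+$

Consider a cell with $\Sigma\ge0$ and $\Gamma\ge\gamma\sigma^6$. Lemma 1(a) and Eq. (9) give

$$0\le h(1+s_+)-h(r)+\frac tG+G\beta_t-K-\frac{\nu^2}{4g^2}.\tag{12}$$

Every small value $1/G\ge-s$ is attained by some $t$. For small $q$, Jensen's inequality shows that $t\le C(s_++1/G)$.

*Step 1: the activity is small.* Since $\nu\le3$, Eq. (11) forces $q=o(1)$. Take $1/G=8(q+\sigma)$. Then $G\beta_t\le\nu^2/16$ by Eq. (10), so

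$$h(r)+K+\nu^2\le C(q+\sigma)^2 .$$

Inserting this in Eq. (11) gives $q=O(\sigma)$. Therefore $\Delta\simeq q$ and $K=O(\sigma^2)$. With $\rho=\|m^3\|/\|m\|$, Eq. (5) yields

$$\begin{gathered}\rho^2\le C(\Delta^2+K),\qquad s=2\sigma-2\Delta+O(\sigma^2),\\ r=1+s-\tfrac43\Delta^2+O(\sigma\sqrt K+K+\sigma^3).\end{gathered}\tag{13}$$

*Step 2: the energy is of order $\sigma^6$.* We have $\frac23q\le\bar\psi\le\rho$ and $\overline{\psi^2}\le\rho^2$. The first bound in Eq. (10) then gives $\beta_t\le C\sigma^2\nu^2$.

Let $C_2$ be large. If $s\le-C_2\sigma^2$, then $r<1$, and Eq. (12) fails at $t=0$. We may therefore take $1/G=C_2\sigma^2$. Convexity of $h$ on $(0,2]$ gives $h(1+s_+)-h(r)\le Cs_+\sigma^2$. Equation (12) now implies

$$K+\nu^2\le C\sigma^2(s_++\sigma^2),\qquad|\beta_t|\le C\sigma^4(s_++\sigma^2).$$

Equation (8) with $\theta=D/(1+tD^2)$ gives $\Gamma\le C\rho|\beta_t|+C\sqrt{\Gamma q}\,\nu\rho$. Hence

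$$\Gamma\le C\rho\,\sigma^4(s_++\sigma^2).$$

Since $\Gamma\ge\gamma\sigma^6$, we conclude that

$$\Gamma\asymp\sigma^6,\qquad s\asymp\Delta\asymp\sigma,\qquad K+\nu^2=O(\sigma^3).$$

*Step 3: the constant.* Equation (8) with $\theta=1$ and $\theta=D$ shows that $\langle y,m\rangle$ and $\beta$ are $O(\sigma^5)$. By Eq. (5), $\bar\psi\simeq2\Delta$ and $\overline{\psi^2}\simeq\frac{20}3\Delta^2$. For $\theta=D$ this gives $\|\xi\|^2\simeq\frac23\Delta$, so

$$\frac{\nu^2}2\ge\frac{3(\Gamma/\Delta+\beta)^2}{16\,\Gamma\Delta}-o(\sigma^3).\tag{14}$$

To verify the remaining hypotheses of Lemma 1(b), perform the $y$ integral with $t=0$. This loses only $O(\sigma^2)$ in the exponent. Then $Y$ is a vector of independent Gaussians of variance $g^2$, shifted by a vector of norm $O(\sigma^{3/2})$. By Chernoff bounds, outside a set of probability $e^{-cN\sigma^{7/4}}$,

$$\langle Y^2\mathbf 1_{|Y|>c\sigma^{-1/8}}\rangle=O(\sigma^{7/4}),\qquad V\simeq4\Gamma\Delta .$$

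The excluded set has a negative total exponent and so contains no minima. Since $|B|\le C\sigma^{7/2}\max(X^2,Y^2)$, the tail hypothesis on $B$ follows with the help of Eq. (5).

Define $u$ by

$$\Gamma=\tfrac12su^3\Delta^5,\quad\text{so that}\quad G_c\simeq\frac1{u\Delta^2},\quad \beta_c\simeq3su^2\Delta^4 .\tag{15}$$

Equation (13) gives $h(1+s)-h(r)\simeq\frac23s\Delta^2$. Combining Lemma 1(b) with Eq. (14),

$$\Sigma\le\frac23s\Delta^2+\frac{3s}{G_c}+G_c(\beta-\beta_c)-\frac{3(\Gamma/\Delta+\beta)^2}{16\,\Gamma\Delta}+o(\sigma^3).$$

On the allowed range $\beta\ge\beta_c-o(\sigma^5)$, the subtracted term has slope at least $(\frac94-o(1))G_c$. The bound is therefore largest at the stability limit $\beta_c$, where it reads

$$\Sigma\le s\Delta^2P(u)+o(\sigma^3).\tag{16}$$

With $\Delta=a\sigma$ we have $s\simeq2(1-a)\sigma$ and $\Gamma\simeq u^3a^5(1-a)\sigma^6$. Since $P$ is decreasing, both upper bounds of Theorem 2 follow. ∎

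### D. Existence of ghosts

Fix $a\in(0,1)$ and $u\in(0,u_*)$. We show that Eq. (16) is attained. The symbol $\sigma^\infty$ denotes errors smaller than every power of $\sigma$, and $M=\log(1/\sigma)$.

*The single-neuron law.* Take $x$ Gaussian with variance $\Delta=a\sigma$, and let brackets denote expectations for the moment. Define $\Gamma$ by Eq. (15), and put

$$\kappa=-\tfrac32su^2\Delta^4(1+\sigma^{1/4}).$$

Let the function $Y_0(x)$ minimize $\frac12\|\Pi Y\|^2+\frac t2\|DY\|^2$ subject to

$$\sqrt\Gamma\langle Y,m\rangle=\kappa,\qquad\langle Y,k\rangle=\sqrt\Gamma .\tag{17}$$

The Lagrange condition is $\Pi Y_0+tD^2Y_0\in\operatorname{span}(m,k)$. Thus $Y_0$ is odd and $|Y_0|\le C\sigma^{3/2}(|X|+|X|^3)$. Since $\|\Pi k\|^2\simeq\frac83\Delta^3$, the minimum is

$$I_1\simeq\tfrac3{32}u(6+u)^2s\Delta^2 .$$

With $Z$ an independent standard Gaussian, set

$$y=\sqrt\Gamma\Big(Y_0(x)+\frac{gZ}{\sqrt{1+tD^2}}\Big).$$

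By the intermediate value theorem, we can choose $t=s+O(\sigma^2)$ so that $\|Dy\|^2=\Gamma$. This $t$ is fixed from now on. Both $\ell(t)$ and $\ell_*$ equal $2h(1+s)+O(\sigma^4)$.

Finally, condition on $|X|,|Z|\le M$ and rescale $y$ to restore Eq. (3). Moments and entropy change by $\sigma^\infty$.

*The first moment.* Let $\mathcal T$ be the set of $(x,y)\in\mathbb R^{2N}$ such that:

- the empirical law approaches the law just constructed, at a sufficiently slow rate;
- $|x_i|\le M\sqrt\Delta$ and $|y_i|\le2M\sqrt\Gamma$ for all $i$;
- $|\,\|v\|^2-\langle y,k\rangle|\le N^{-30}$.

The last condition costs a polynomial factor, by dilation of $y$. The volume exponent of $\mathcal T$ is therefore the entropy of the single-neuron law.

Let $\varphi$ be the centered Gaussian density on $\mathbb R^{2N}$ with standard deviation $N^{-20}$. By Eq. (4), $\mathbb E\int_{\mathcal T}\varphi(\Phi)$ has exponent $\Sigma_1+\sigma^\infty$, where

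$$\Sigma_1=-h(r)-\tfrac12\ell(t)-\frac{I_1+\mathcal E_1}{g^2},\qquad\mathcal E_1=\frac{\kappa-\Gamma/2}q=O(\sigma^4).$$

Put $d_0=\sigma^{100}$. Call a point of $\mathcal T$ *good* for $J$ if the following hold:

- $\|J\|_{\rm op}\le3$ and $\|\Phi\|\le N^{-19}$;
- $L\ge L_-:=\ell_*+3us\Delta^2-o(\sigma^3)$, with the error term supplied by Lemma 1(b);
- for every $\|\delta\|\le d_0$, with $\zeta=\phi(x+\delta)-m$,

$$\|J\zeta-\delta\|^2+2\langle y,\zeta-D\delta\rangle\ge\sigma^{10}\|\delta\|^2 .\tag{18}$$

The left side of Eq. (18) equals $\Gamma(x+\delta)-\Gamma(x)$, up to an error $C\|\Phi\|$. The next two lemmas are proved in Appendices B and C.

**Lemma 2.** *Under the law of $J$ reweighted by $\varphi(\Phi(x,y))$, the point $(x,y)$ is good with high probability, uniformly on $\mathcal T$.*

Consequently, $\mathcal Z=\int_{\mathcal T}\varphi(\Phi)\mathbf 1_{\rm good}$ has mean $e^{N(\Sigma_1+\sigma^\infty)}$.

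**Lemma 3.** *Pairs with $\|x-x'\|>d_0$ and $\|x+x'\|>d_0$ contribute at most $e^{N(2\Sigma_1+\sigma^\infty)}$ to $\mathbb E\mathcal Z^2$.*

*Close pairs.* Suppose that two good points have $\|x-x'\|\le d_0$. Adding Eq. (18) at the two points shows that $\|x-x'\|\le N^{-9}$. Then $\|y-y'\|\le CN^{-9}$ by Eq. (2). On a ball of this size, $\Phi$ is injective and $|\det\Phi'|\ge\frac12e^{NL_-}$, so the ball contributes at most $2e^{-NL_-}$ to $\mathcal Z$. The same holds near $-x$. Hence

$$\mathbb E\mathcal Z^2\le4e^{-NL_-}\,\mathbb E\mathcal Z+e^{N(2\Sigma_1+\sigma^\infty)} .$$

Moreover, $\Sigma_1+L_-=s\Delta^2P(u)+o(\sigma^3)>0$. By the Paley–Zygmund inequality, $\mathcal Z\ge\frac12\mathbb E\mathcal Z$ with probability at least $e^{-N\sigma^\infty}$. On that event there are at least $\exp\{N[s\Delta^2P(u)-o(\sigma^3)]\}$ good points whose $x$ components are more than $d_0$ apart.

*Passing to high probability.* By Gaussian concentration, $J$ lies with high probability within Frobenius distance $\sigma^\infty$ of a matrix in this event. Such a perturbation changes $\Gamma$ by $\sigma^\infty$ on bounded sets.

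Around each of the good points, Eq. (18) provides a barrier of height $\sigma^{10}d_0^2/9$ on the sphere of radius $d_0/3$. These barriers survive the perturbation. Each of the disjoint balls therefore contains an interior minimizer, of energy $\Gamma+\sigma^\infty$. Optimizing over $a$ and $u$ subject to $u^3a^5(1-a)>\gamma$ completes the proof of Theorem 2. ∎

## IV. Conclusion

Local minima of positive kinetic energy per neuron are absent from the tanh network up to the chaos transition, and appear immediately above it. Near the transition, the traps we construct have barriers proportional to $N$. Yet there is no local minimum between the scale $\sigma^6$ and the scale $\sigma^3$ of the chaotic flow, or anywhere higher.

Equation (16) also locates the fastest ghosts, since $a^5(1-a)$ is largest at $a=5/6$. They lie on the shell $\Delta\simeq\frac56\sigma$. This is between the shell $\frac23\sigma$ that dominates the mean number of fixed points [3,4] and the shell $\sigma$ of the chaotic flow [8].

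We have not treated gains far above one, or ghosts whose energy per neuron vanishes as $N\to\infty$. Whether gradient descent from a typical state ends in a ghost also remains open.

## Appendix A: The Hessian determinant

We use the deterministic equivalents of Ref. [16] (Theorems 2.4, 2.5, 4.1 and Sec. 3.2), applied to $(B-z)^{-1/2}A^{\mathsf T}$. In our notation they state the following. If $B-z\ge c>0$, there is a unique pair $t>0$, $G>1$ such that, with $R=1+tD^2+G(B-z)$,

$$g^2\langle D^2/R\rangle=1-1/G,\qquad g^2\langle1-1/R\rangle=t .\tag{A1}$$

Moreover,

$$L(z):=N^{-1}\log\det(H-z)=\langle\log R\rangle-t(1-1/G)/g^2 .\tag{A2}$$

Differentiating this concave function of $B$ gives $N^{-1}\operatorname{tr}U(H-z)^{-1}=\langle UG/R\rangle$ for bounded diagonal $U$.

These weighted traces are Stieltjes transforms of measures dominated by the spectral law of $H$. If $H\succeq0$ and $B$ is bounded below, Eqs. (A1) and (A2) therefore continue analytically to all $z<0$. There $R>0$, and $G=1+g^2N^{-1}\operatorname{tr}D^2(H-z)^{-1}$ increases with $z$. With $b=G(B-z)$, Eq. (A1) implies

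$$g^2\langle b/R\rangle=t/G .\tag{A3}$$

The formulas hold uniformly in $(x,y)$, by the usual concentration argument (compare Ref. [17]). On $\{\|J\|_{\rm op}\le3\}$, a Lipschitz spectral statistic of $H$ deviates by a fixed amount with probability at most $e^{-cN^2}$. The statistic is also Lipschitz in $(x,y)$, and a net of $e^{CN}$ points suffices.

*Proof of Lemma 1(a).* Let $t>0$ and $R=1+tD^2+\epsilon$. Define $G$ by the first equation in (A1), and set $t_0=g^2\langle1-1/R\rangle$. As $\epsilon\to0$, $t_0\to t(1-1/G)<t$. Hence $B_0=(R-1-t_0D^2)/G\ge\epsilon/G$ for small $\epsilon$, and $(t_0,G)$ solves Eq. (A1) for $B_0$ at $z=0$.

The tangent inequality for $\log\det$ at $A^{\mathsf T}A+B_0$, together with Eqs. (A2) and (A3), gives

$$L\le\langle\log R\rangle-t_0/g^2+G\langle B/R\rangle .$$

Let $\epsilon\to0$. The case $t=0$ follows by continuity. ∎

*Proof of Lemma 1(b).* Replace $B$ by $\max(B,-\sigma^{13/4})$. This increases $H$ and changes $\beta$ and $V$ negligibly.

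Follow the solution from $z=-\infty$, where $t=g^2$, for as long as $G\le2G_c$. While $t\ge0$, we have $R\ge1-C\sigma^{5/4}$. If $t$ reached zero, then $\langle1/R\rangle=1$, and so $\langle|1-1/R|\rangle=O(\sigma^{5/4})$. Equation (A1) would give $s\le C\sigma^{5/4}$, which is false. Hence $0<t<g^2$.

Suppose in addition that $G\ge c\sigma^{-2}$. Since $\langle1/R\rangle\ge1/2$, Eq. (A3) gives $G|z|=O(\sigma^{3/2})$. Thus $\langle|b|\rangle=O(\sigma^{3/2})$, and $t=s+O(\sigma^{3/2})$ by Eq. (A1).

Expand Eq. (A3) to second order in $b$. The tail of $B$ contributes $o(\sigma^3)$. Replacing $1+tD^2$ by $1+t$ in the term linear in $B$ costs $O(tG\sqrt V\,\|1-D^2\|)=O(\sigma^{7/2})$. The result is

$$\beta-z=s/G^2+VG+o(\sigma^5).\tag{A4}$$

Equation (A1) now gives $\ell'(t)=O(\sigma^2)$, so $\ell(t)=\ell_*+O(\sigma^4)$. The same expansion of Eq. (A2) yields

$$L(z)=\ell_*+2s/G+\tfrac12VG^2+o(\sigma^3).\tag{A5}$$

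The right side of Eq. (A4) increases with $G$ beyond $G_c$, whereas the left side decreases. Therefore $G\le(1+o(1))G_c$ for all $z<0$.

For $-\sigma^6\le z<0$ we have $\langle|b|\rangle=O(\sigma^{3/2})$ directly, so $t\ge s/2$. Equation (A3) gives $t/G\le g^2\langle b/(1+tD^2)\rangle\le CG\sigma^5$. Hence $G\ge c\sigma^{-2}$, and Eqs. (A4) and (A5) apply as $z\uparrow0$.

Both right sides are smallest at $G=G_c$. This gives the lower bound on $\beta$, and also the lower bound on $L$ when $H$ is uniformly positive. Finally, the function $2s/G+\frac12VG^2-G_c(s/G^2+VG)$ is nondecreasing in $G$. Since $G\le(1+o(1))G_c$, the upper bound on $L$ follows. ∎

## Appendix B: The barrier around a ghost

We prove Lemma 2. Let $\Pi_v$ project orthogonally to $v$. Under the reweighted law, $Jm=x+v$ and $J^{\mathsf T}v=y$ up to errors $CN^{-20}$, while the block $\Pi_vJ\Pi$ keeps its original law. The bounds on $\|J\|_{\rm op}$ and $\|\Phi\|$ follow. The bound on $L$ follows from Eq. (18) and Lemma 1(b), because a finite-rank change does not affect the spectral law. It remains to prove Eq. (18).

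Write $\zeta=\tilde D\delta$ and $2y(\zeta-D\delta)=\tilde B\delta^2$, and rescale to $\|\delta\|=1$. Outside a set of at most $d_0N$ sites, $(\tilde D,\tilde B)$ is within $C\sqrt{d_0}$ of $(D,B)$. On that set, $0\le\tilde D\le1$ and $|\tilde B|\le CM\sigma^3$. Put

$$\lambda=\langle m,\zeta\rangle/q,\qquad e=\delta-\lambda x,\qquad e_\perp=\Pi_ve .$$

Then $\|J\zeta-\delta\|\ge\|\Pi_vJ\Pi\zeta-e_\perp\|$.

We use Gordon's inequality [18]. Let $\mathsf G$, $\xi_1$, $\xi_2$ have independent standard Gaussian entries, and let $f$ be continuous. For compact index sets and Euclidean norms,

$$\mathbb P\Big(\min_\zeta\max_w\,[w^{\mathsf T}\mathsf G\zeta+f]<c\Big)\le2\,\mathbb P\Big(\min_\zeta\max_w\,[\,|\zeta|\,\xi_1^{\mathsf T}w-|w|\,\xi_2^{\mathsf T}\zeta+f]\le c\Big).$$

Writing the squared norm as a maximum over $w$, we are reduced to bounding from below

$$\mathcal A=(\alpha_2-g\langle\xi_2,\zeta\rangle)_+^2+\langle\tilde B\delta^2\rangle,\qquad\alpha_1=g\|\Pi\zeta\|,\quad\alpha_2=\|\alpha_1\xi_1-e_\perp\| .$$

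Take $G=1/(u\Delta^2)$ and $R=1+t'D^2+GB$. Choose $t'=s+O(\sigma^{3/2})$ so that

$$1-1/G-g^2\langle D^2/R\rangle=\sigma^4 .\tag{B1}$$

On $\mathcal T$ we have $\beta=-2\kappa+O(\sigma^6)$ and $V=4\Gamma\Delta(1+O(\sigma))$. The expansion of Appendix A gives

$$1-t'/g^2-\langle1/R\rangle=G(\beta-VG-s/G^2)+O(\sigma^{7/2})\ge c\sigma^{13/4}.\tag{B2}$$

Suppose first that $(\tilde D,\tilde B)=(D,B)$. Use $z_+^2\ge2z\alpha_2/G-\alpha_2^2/G^2$, and add the vanishing term $t'(\|\Pi\zeta\|^2-\alpha_1^2/g^2)$ to $G\mathcal A$. This gives

$$G\mathcal A\ge Q_0(\delta)-2\langle\alpha_1\xi_1+g\alpha_2D\xi_2,\delta\rangle+\alpha_1^2(1-t'/g^2)+\alpha_2^2(1-1/G),\tag{B3}$$

where

$$Q_0(\delta)=\|e_\perp\|^2+t'\|De-\lambda k\|^2+G\langle B(\lambda x+e)^2\rangle .$$

We claim that $Q_0$ is positive. Write $e=e_\perp+\mu v/\|v\|$ and $\Lambda=\lambda\sqrt q$. The vector $De-\lambda k=\Pi\zeta$ is orthogonal to $m$, so

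$$\bar\psi|\Lambda|\le\|e_\perp\|+C\sigma^{3/2}|\mu| .$$

Also $\|\lambda k\|\le C\bar\psi|\Lambda|$, $G|B|\le CM^2\sigma^{3/2}$ and $G\langle BX^2\rangle=O(\sigma^3)$. The only significant cross term involves $|\langle BX,v\rangle|/\|v\|\simeq\sqrt V$. Hence

$$Q_0\ge(1-o(1))\big(\|e_\perp\|^2+s\mu^2\big)-\frac{2G\sqrt V}{\bar\psi}\,\|e_\perp\|\,|\mu| .$$

Since $G^2V/(s\bar\psi^2)\simeq u/2<1$, we obtain $Q_0\ge c\sigma^2\|\delta\|^2$.

The form $Q_0$ is a finite-rank perturbation of the diagonal matrix $R$, and it is independent of $\xi_1,\xi_2$. Completing the square in Eq. (B3) with $(1-\sigma^5)Q_0$ therefore costs

$$(1-\sigma^5)^{-1}\big[\alpha_1^2\langle1/R\rangle+\alpha_2^2g^2\langle D^2/R\rangle\big].$$

By Eqs. (B1) and (B2), the last two terms of Eq. (B3) cover this cost. Thus $G\mathcal A\ge\sigma^5Q_0\ge c\sigma^7\|\delta\|^2$.

In general, split $\delta=\delta_1+\delta_2$, with $\delta_2$ supported on the exceptional sites. The overlaps of $\delta_2$ and $\tilde D\delta_2$ with $\xi_1,\xi_2$ and with the unit vectors along $x,m,v$ are uniformly $O(d_0^{1/3})$. So Eq. (B3) holds with $\delta_1$ in place of $\delta$, with an additional term $(1-CM\sigma)\|\delta_2\|^2$ and an error $O(Gd_0^{1/3})$. We conclude that $\mathcal A\ge c\sigma^9$, which proves Eq. (18). ∎

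## Appendix C: Pairs of ghosts

We prove Lemma 3, omitting errors $\sigma^\infty$. For a quantity $f$ attached to two points, write $f_\pm=(f\pm f')/2$. Define the overlaps $p,w$ by

$$A_\pm=\frac{\|x_\pm\|^2}\Delta=\frac{1\pm p}2,\qquad C_\pm=\frac{\|v_\pm\|^2}\Gamma=\frac{1\pm w}2 .$$

Put $\lambda_\pm=C_\pm/A_\pm$, $X_\pm=x_\pm/\|x_\pm\|$ and $Y_\pm=y_\pm/\|v_\pm\|$. Let $K$ be the rate of the pair $(X_+,X_-)$. The *core* consists of the sites with $|X_+|,|X_-|\le M$.

### 1. Preliminary bounds

For a good pair, $\|y_\pm\|\le3\|v_\pm\|$ up to a vanishing error. Also $v_\pm=D_+y_\pm+D_-y_\mp$, with $D_-=-2m_+m_-$. Evaluating $\langle v_\pm,Jm_\pm\rangle$ in two ways gives

$$\|v_\pm\|^2=\langle y_\pm,m_\pm-D_+x_\pm\rangle-\langle y_\mp,D_-x_\pm\rangle .$$

Up to factors $1+O(M^2\sigma)$ at each site, $m_\pm=x_\pm$ and $m_\pm-D_+x_\pm=\frac23x_\pm^3$. The latter is the error formula for the trapezoidal rule. With these factors understood, and with $\tau=\sqrt{\Gamma/\Delta^3}\asymp\sigma^{3/2}$,

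$$\tau\lambda_\pm=\tfrac23\sqrt{A_\pm C_\pm}\,\langle Y_\pm X_\pm^3\rangle+2\sqrt{A_\mp C_\mp}\,\langle Y_\mp X_\mp X_\pm^2\rangle .\tag{C1}$$

The summand at each site is at most $CM^2X_\pm^2$ in absolute value. Hence $\|v_\pm\|\le CM\sigma^{7/4}\|x_\pm\|$.

Condition first on $Jm_\pm$. The integral over $x,x'$ then has exponent at most $-K+CM\sigma^{7/4}$. The remaining integral over $y,y'$ is $e^{o(N)}$. Indeed, for each of polynomially many cells of the Gram matrix of $v,v'$, it is a polynomial factor times the integral of a probability density. Since $\Sigma_1=O(\sigma^2)$, we may assume that $K\le\sigma^{3/2}$.

We next show that

$$\Delta^2\le C\lambda_+\lambda_- .\tag{C2}$$

Only the case where, say, $C_-$ is small needs proof. Then $|y_+|\ge\sqrt\Gamma/4$ on half of the sites. By Eq. (5), $|X_+X_-|\ge c$ on three quarters of them. Equation (C2) follows from $\|D_-y_+\|\le4\|v_-\|$.

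In particular, $A_\pm$ and $C_\pm$ exceed a fixed power of $\sigma$. The errors $\sigma^\infty$ thus remain negligible after division by them.

### 2. The pair exponent

Let $\mathbf Y=(Y_+,Y_-)$. Let $T$ be the sitewise $2\times2$ matrix that sends $\mathbf Y$ to $(v_+/\|v_+\|,\,v_-/\|v_-\|)$. Its diagonal entries are $D_+$, and its off-diagonal entries are $D_-\sqrt{C_\mp/C_\pm}$. Therefore

$$\det(1+tT^{\mathsf T}T)=(1+tD^2)(1+tD'^2)+\frac{4tw^2D_-^2}{1-w^2}.\tag{C3}$$

On the core, Eq. (C2) shows that the last term is $o(1)$ and that $\|T^{-1}\|_{\rm op}\le CM^2$.

Since $m_+\perp m_-$ and $v_+\perp v_-$, the pair weight is a product of two factors of the form (4). In both, $\Pi$ is replaced by the projection $\Pi_2$ orthogonal to $m$ and $m'$. We apply (G) to

$$\mathcal I=\tfrac12\|\Pi_2\mathbf Y\|^2+\tfrac t2\|T\mathbf Y\|^2+\mathcal E_2,\qquad\mathcal E_2=\sum_\pm\frac{\langle y_\pm,m_\pm\rangle-\Gamma C_\pm/2}{\|m_\pm\|^2},$$

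with $x,x',w$ fixed. The convex set is defined by Eq. (17) for both points, Eq. (C1), the bounds $\|Y_\pm\|\le4$, and the coordinate bounds of $\mathcal T$.

Put $r_\pm=g^2\|m_\pm\|^2/\|x_\pm\|^2$. Since $A_+r_++A_-r_-=r$, convexity gives

$$h(r_+)+h(r_-)-2h(r)\ge h'(r)\,p\,(r_--r_+).$$

For Gaussian $X_\pm$, the Hermite expansion gives $r_\pm=\sum_{j\text{ odd}}b_j(1\pm p^j)/(1\pm p)$, with $b_j\ge0$ and $b_3\simeq\frac23\Delta^2$. Hence $p(r_--r_+)\ge2b_3p^2$. By Eq. (5), the non-Gaussian correction is $O(|p|(\sigma\sqrt K+K))$.

In Eq. (C3), $4D_-^2\simeq4\Delta^2(1-p^2)X_+^2X_-^2$, and we keep this term only on the core. The pair exponent $\Sigma_2$ then satisfies

$$2\Sigma_1-\Sigma_2\ge\frac K2+(1-o(1))\,s\Delta^2\Big[\frac23p^2+\frac{2w^2}{\lambda_+\lambda_-}\Big]+\frac{\min\mathcal I-2I_1-2\mathcal E_1}{g^2}.\tag{C4}$$

We show that the right side is nonnegative. Let $\epsilon_0$ be a small constant.

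### 3. Small overlaps

Suppose that $|p|,|w|\le\epsilon_0$. Put $\varsigma=M^C\sqrt K$ and $\tilde p=\langle m,m'\rangle/q=O(|p|+\varsigma)$. Let $e$ be the unit vector along $\Pi m'$, and define primed quantities symmetrically. Direct substitution gives

$$\mathcal E_2=2\mathcal E_1-\eta_0\big(\langle Y,e\rangle+\langle Y',e'\rangle\big)+O\big(\sigma^5(\tilde p^2+w^2)\big),\qquad\eta_0=\tilde p\sqrt{\frac{\Gamma}{q(1-\tilde p^2)}} .$$

Each quadratic term of $\mathcal I$ has the form $\frac12\sum_\pm\|f_\pm\|^2/C_\pm$. For any test vectors $U,U'$, this is at least

$$\langle U,f\rangle+\langle U',f'\rangle-\tfrac12\|U\|^2-\tfrac12\|U'\|^2-w\langle U,U'\rangle .$$

Let $\eta_1=\langle Y_0,e\rangle$. For $f=\Pi_2Y$ and $f=DY$ we choose, respectively,

$$U_1=\Pi Y_0-\eta_1e,\qquad U_2=DY_0+\frac{\eta_0+\eta_1}{t}\,\frac eD .$$

The terms in $\langle Y,e\rangle$ cancel. The remaining linear term is $\langle\Pi Y_0+tD^2Y_0,Y\rangle$. By the Lagrange condition and Eq. (17), it equals $2I_1$.

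The odd function $\Pi Y_0$ has norm $O(\sigma^{3/2})$ and is orthogonal to $m$. Its first Hermite coefficient is therefore $O(\sigma^{5/2})$. The Hermite expansion and Eq. (5) give

$$|\eta_0|+|\eta_1|=O(\sigma^{5/2}|p|+\sigma^{3/2}\varsigma),$$

$$\tfrac12\|U_1\|^2+\tfrac t2\|U_2\|^2\le I_1+O(\sigma^4p^2+\sigma^2\varsigma^2),$$

$$\langle U_1,U_1'\rangle+t\langle U_2,U_2'\rangle=O(\sigma^3|p|^3+\sigma^4|p|+\sigma^3\varsigma+\sigma^2\varsigma^2).$$

Hence

$$\mathcal I\ge2I_1+2\mathcal E_1-C\sigma^3(\epsilon_0^2+\sigma)(p^2+w^2)-o(1)K .$$

For small $\epsilon_0$, the right side of Eq. (C4) is nonnegative.

### 4. Large overlaps

Suppose that $\max(|p|,|w|)\ge\epsilon_0$, and let $\mathbf Y_\parallel=\mathbf Y-\Pi_2\mathbf Y$. Inverting $T$ on the core and using Eq. (5) outside it gives

$$\|\mathbf Y_\parallel\|\le CM^2\|T\mathbf Y\|+C\sqrt K .$$

For every $\eta\ge0$, it follows that

$$\eta\|\mathbf Y_\parallel\|\le\tfrac t2\|T\mathbf Y\|^2+M^C\eta^2/\sigma+\sigma K .\tag{C5}$$

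Write the core part of Eq. (C1) as $\langle\mathbf Y,\mathbf S_\pm\rangle$. The other sites contribute $O(M^2K)$. Gaussian moments and Eq. (5) give two facts, each with error $O(M^C(\sigma+\sqrt K))$:

- Both $\mathbf S_\pm$ have the parallel part $2\Delta^{-1/2}(\sqrt{C_+}\,m_+,\sqrt{C_-}\,m_-)$. The inner product of this vector with $\mathbf Y$ is $2\kappa/\sqrt{\Gamma\Delta}\simeq-6\tau/u$.
- The vectors $\Pi_2\mathbf S_\pm$ are orthogonal, with squared norms $\frac83n_\pm$, where $n_\pm=1+pw\mp(p+w)/2$.

With $a_\pm=6+u\lambda_\pm$, Eq. (C1) becomes

$$\langle\Pi_2\mathbf Y,\Pi_2\mathbf S_\pm\rangle=\frac\tau u\big(a_\pm+o(1)\big)+O\big(M^C(\sigma+\sqrt K)\|\mathbf Y_\parallel\|+M^2K\big).$$

Use $\frac12\|\Pi_2\mathbf Y\|^2\ge\langle\Pi_2\mathbf Y,\mathbf U\rangle-\frac12\|\mathbf U\|^2$, with $\mathbf U=\frac{3\tau}{8u}\sum_\pm z_\pm\Pi_2\mathbf S_\pm$ and $0\le z_\pm\le15$. Also,

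$$\mathcal E_2\ge-C\sigma^{5/2}\sqrt{\lambda_++\lambda_-}\,\|\mathbf Y_\parallel\|-C\sigma^5(\lambda_++\lambda_-).$$

All terms in $\|\mathbf Y_\parallel\|$ are absorbed by Eq. (C5). Equation (C4) then gives

$$2\Sigma_1-\Sigma_2\ge s\Delta^2\,[\mathcal F-o(1)\,\mathcal R],\qquad\mathcal R=1+\lambda_++\lambda_-+\frac{w^2}{\lambda_+\lambda_-},$$

where

$$\mathcal F=\frac23p^2+\frac{2w^2}{\lambda_+\lambda_-}+\frac{3u}{32}\Big\{\sum_\pm\max_{0\le z\le15}(2za_\pm-z^2n_\pm)-2(6+u)^2\Big\}.$$

Taking $z=1$ shows that $\mathcal F\ge c\mathcal R-C$. It therefore suffices to prove that $\mathcal F\ge c>0$.

### 5. Positivity of $\mathcal F$

By symmetry, assume $p\ge0$. Put $n=6+u$ and $I=3un^2/32=\frac23+3u-P(u)$. Since $u<0.61$ and $P(u)>0$, we have $2n^2<90$ and $I<\frac52$.

If the expression in braces is nonnegative, then $\mathcal F\ge\frac23p^2+2w^2(1-p^2)\ge\frac23\epsilon_0^2$. This happens whenever one maximum is attained at $z=15$, since that maximum is then at least $15a_\pm\ge90$.

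Otherwise the sum of the maxima equals $\sum_\pm a_\pm^2/n_\pm$. We have

$$\sum_\pm(1\pm p)a_\pm=2n,\qquad\sum_\pm(1\pm p)^2n_\pm=2(1+p^3w).$$

By Cauchy–Schwarz, the sum is at least $2n^2/(1+p^3w)$. This settles the case $w\le0$.

*Case $w\ge p$.* Here $\lambda_+\lambda_-\le1$ and $2p^3w/(1+p^3w)\le\sqrt{p^3w}\le pw$. Hence

$$\mathcal F\ge\tfrac23p^2+2w^2-\tfrac52pw\ge\tfrac16p^2+\tfrac32w(w-p).$$

*Case $0\le w\le p$.* Put $\lambda=\lambda_-\ge1\ge\lambda_+$, and

$$\vartheta=\frac{3p^2w^2}{1+pw+p^2w^2}\in[p^2w^2,\,pw].$$

We have $a_-=n+u(\lambda-1)$ and $a_+=n-u(\lambda-1)\frac{1-p}{1+p}$. Also $n_+n_-\le1+pw+p^2w^2$ and $n_-\le3$. Expanding the squares gives

$$\begin{aligned}\sum_\pm\frac{a_\pm^2}{n_\pm}&\ge\frac{2n^2(1+pw)}{n_+n_-}+2nu(\lambda-1)\frac{p-w+2p^2w}{(1+p)n_+n_-}+\frac{u^2(\lambda-1)^2}{3}\\&\ge2n^2+\vartheta\Big[\frac{(6+u\lambda)^2}3-n^2\Big].\end{aligned}$$

Thus

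$$\mathcal F\ge\frac23p^2+\frac{2w^2}{\lambda\lambda_+}+\vartheta E,\qquad E=\frac u{32}(6+u\lambda)^2-I .$$

If $\lambda\le\frac74$, use $E\ge-\frac23I\ge-\frac53$. Then $\mathcal F\ge\frac23p^2+\frac87w^2-\frac53pw$, which is positive definite.

If $\lambda\ge\frac74$, use $2/z+(6+z)^2/32\ge3$ with $z=u\lambda$. This gives $E\ge P(u)-\frac23-\frac2\lambda$. Since $p-w/\lambda_+=(p-w)/(1+w)$,

$$\mathcal F\ge\vartheta P(u)+\frac23p(p-w)\Big[1-\frac{3w}{\lambda p(1+w)}\Big].$$

Here $\lambda p=\lambda-1+w$, and $(\frac34+w)(1+w)\ge\frac{10}3w$. Therefore

$$\mathcal F\ge p^2w^2P(u)+\tfrac1{15}p(p-w).$$

Because $P(u)>0$, every case gives a positive lower bound when $\max(|p|,|w|)\ge\epsilon_0$. This proves Lemma 3. ∎

## References

[1] H. Sompolinsky, A. Crisanti, and H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.* 61:259, 1988.

[2] G. Wainrib and J. Touboul. Topological and dynamical complexity of random neural networks. *Phys. Rev. Lett.* 110:118101, 2013.

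[3] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias, and A. van Meegen. Fixed point geometry in chaotic neural networks. *Phys. Rev. Res.* 7:023203, 2025.

[4] J. Touboul. On the number of equilibria of random recurrent neural networks. arXiv:2612.43803.

[5] D. Sussillo and O. Barak. Opening the black box: Low-dimensional dynamics in high-dimensional recurrent neural networks. *Neural Comput.* 25:626, 2013.

[6] J. Qiu and H. Huang. An optimization-based equilibrium measure describing fixed points of non-equilibrium dynamics: application to the edge of chaos. *Commun. Theor. Phys.* 77:035601, 2025.

[7] S. Wang and H. Huang. Geometric landscape of high-dimensional neural gradient dynamics. arXiv:2410.19348.

[8] L.-R. Zhang and H. Huang. Kinetic energy in random recurrent neural networks. arXiv:2508.04983.

[9] Y. V. Fyodorov and R. Tublin. Optimization landscape in the simplest constrained random least-square problem. *J. Phys. A* 55:244008, 2022.

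[10] J. Kent-Dobias. Conditioning the complexity of random landscapes on marginal optima, arXiv:2407.02082; Stationary point complexity via minimal supersymmetry breaking, arXiv:2606.28298.

[11] A. Maillard, G. Ben Arous, and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *Proc. MSML*, 2020.

[12] E. Subag. The complexity of spherical $p$-spin models—a second moment approach. *Ann. Probab.* 45:3385, 2017.

[13] A. M. Frieze. On the independence number of random graphs. *Discrete Math.* 81:171, 1990.

[14] M. Celentano, Z. Fan, and S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Ann. Statist.* 51:519, 2023.

[15] G. Ben Arous, A. Dembo, and A. Guionnet. Aging of spherical spin glasses. *Probab. Theory Relat. Fields* 120:1, 2001.

[16] W. Hachem, P. Loubaton, and J. Najim. Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* 17:875, 2007.

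[17] G. Ben Arous, P. Bourgade, and B. McKenna. Exponential growth of random determinants beyond invariance. *Probab. Math. Phys.* 3:731, 2022.

[18] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50:265, 1985. We use the form given by C. Thrampoulidis, S. Oymak, and B. Hassibi, Regularized linear regression: A precise analysis of the estimation error, *Proc. COLT*, 2015.
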